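# Convergence of the iterates of a filter-trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter-trust-region algorithm of Gould, Sainvitu and Toint is known to reach a second-order critical point if its iterates are assumed to converge. We remove this assumption without changing the algorithm. For a $C^2$ objective, bounded iterates, and bounded model Hessians that become exact near critical points, some limit point is always second-order critical. If the Hessian there is nonsingular, the complete sequence converges to it. Conversely, in dimension at least two and under mild conditions on the algorithmic parameters, every coercive objective with a degenerate second-order critical point admits models and steps that produce a non-critical limit point. We also settle a question of the same authors: their gradient-ratio safeguard does not make all limit points critical, even with exact Newton steps. A similar safeguard on the step length does, and it yields an $O(\epsilon^{-2})$ iteration bound in fixed dimension.

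## 1 Introduction

Filters were devised by Fletcher and Leyffer [4] as a substitute for penalty functions. Gould, Leyffer and Toint [5] gave a multidimensional version for nonlinear equations, which Gould, Sainvitu and Toint [6] applied to the gradient to obtain a non-monotone trust-region method for unconstrained minimization. The theory in [6] provides one first-order critical limit point. Its main result, Theorem 3.9, adds second-order criticality *provided that the complete sequence of iterates converges*. An example in [6] shows that non-critical limit points can occur. The authors suggest forbidding filter iterations when the gradient is much larger than the smallest one found so far, and leave open whether this excludes such points.

Later work has changed the method. The closest is that of Fatemi and Mahdavi-Amiri [3], who introduce a different filter criterion. For a modified version of their algorithm, they prove that all limit points are first-order critical and, under further conditions, second-order critical. Chen and Sun [1] obtain second-order convergence for a line-search method with a dwindling filter. For monotone trust-region methods, second-order limit points and capture by minimizers are classical [2, Chapter 6], with recent extensions in [8, 9]. The filter gives up the monotonicity used there, and we know of no comparable result for the algorithm of [6] itself.

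This paper supplies such a theory. Under the other assumptions of [6, Theorem 3.9], we show that the unmodified algorithm either converges to a nondegenerate minimizer or has a degenerate second-order critical limit point. The first alternative holds for generic objectives. We then characterize the coercive objectives of two or more variables for which convergence is guaranteed for all admissible models and steps, assuming a radius update that expands after very successful steps and a model decrease constant of at most $1/2$. They are exactly those without degenerate second-order critical points. Among $C^3$ objectives, the safeguard suggested in [6] does not enlarge this class at all. If the gradient norm in that safeguard is replaced by the step length, however, all limit points become critical. This conclusion is of the same type as in [3], but it retains the original filter and comes with a complexity bound.

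Section 2 recalls the algorithm. Its convergence and the characterization are established in Section 3, the two safeguards are compared in Section 4, and Section 5 concludes.

## 2 The problem and the algorithm

The problem is
$$\min_{x\in\mathbb R^n} f(x), \tag{2.1}$$
with $f$ twice continuously differentiable. We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Norms are Euclidean and $B(x,r)$ is a closed ball. A point $x$ is *(first-order) critical* if $g(x)=0$, and *second-order critical* if moreover $\nabla^2f(x)\succeq0$. A second-order critical point is *degenerate* if its Hessian is singular, and is a *nondegenerate minimizer* otherwise.

### 2.1 The trial point

Iteration $k$ uses a radius $\Delta_k$ and a model
$$m_k(x_k+s)=f_k+g_k^Ts+\tfrac12s^TH_ks,$$
with $H_k$ symmetric. Let $\beta_k=1+\|H_k\|$ and $\tau_k=\min[0,\lambda_{\min}(H_k)]$. The trial point $x_k^+=x_k+s_k$ must satisfy
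$$p_k\stackrel{\rm def}{=}m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm mdc}\max\Big[\|g_k\|\min\Big[\frac{\|g_k\|}{\beta_k},\Delta_k\Big],\ |\tau_k|\min[\tau_k^2,\Delta_k^2]\Big] \tag{2.2}$$
for a fixed $\kappa_{\rm mdc}\in(0,1)$. The computation stops if $g_k=0$ and $\tau_k=0$. A *run* is an execution that never stops, so that $p_k>0$ for all $k$.

### 2.2 The filter

The filter $\mathcal F$ is a finite list of earlier gradients. Given $\gamma_g\in(0,1/\sqrt n)$, a point $x$ is *acceptable* if
$$\forall w\in\mathcal F\quad\exists j\in\{1,\dots,n\}:\qquad |[g(x)]_j|\le|w_j|-\gamma_g\|w\|. \tag{2.3}$$
When a vector is added to $\mathcal F$, entries that are at least as large in modulus in every component may be removed.

**Algorithm 2.1 (Gould, Sainvitu and Toint [6])**

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $f_{\sup}\ge f_0$, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Set $\mathcal F=\emptyset$ and $k=0$.

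**Step 1: Trial step.** Choose $H_k$ and $s_k$ satisfying (2.2), with $\|s_k\|\le\Delta_k$ if $\tau_k<0$ or if iteration $k-1$ was unsuccessful.

**Step 2: Ratio.** Set $\rho_k=[f_k-f(x_k^+)]/p_k$.

**Step 3: Acceptance.** Apply the first case that holds.

- *Descent iteration.* If $\rho_k\ge\eta_1$ and $\|s_k\|\le\Delta_k$, set $x_{k+1}=x_k^+$. If also $\tau_k<0$, *reset* $\mathcal F=\emptyset$ and $f_{\sup}=f_{k+1}$.
- *Filter iteration.* If $\tau_k=0$, $f(x_k^+)\le f_{\sup}$ and $x_k^+$ is acceptable, set $x_{k+1}=x_k^+$ and add $g_{k+1}$ to $\mathcal F$.
- *Unsuccessful iteration.* Otherwise set $x_{k+1}=x_k$.

**Step 4: Radius.** If $\|s_k\|>\Delta_k$, set $\Delta_{k+1}=\Delta_k$. Otherwise choose
$$\frac{\Delta_{k+1}}{\Delta_k}\in\begin{cases}[\gamma_1,\gamma_2]&\text{if }\rho_k<\eta_1,\\ [\gamma_2,1]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [1,\gamma_3]&\text{if }\rho_k\ge\eta_2.\end{cases} \tag{2.4}$$
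Return to Step 1 with $k+1$ in place of $k$.

This is the algorithm of [6] with its two flags eliminated. Descent iterations need no test against $f_{\sup}$, because $f_k\le f_{\sup}$ at all times.

Let $\mu_k=\min_{j\le k}\|g_j\|$. A *safeguard* is an additional condition for a filter iteration. We consider two:
$$\|g_k\|\le\kappa_g\,\mu_k\qquad(\kappa_g>1), \tag{G}$$
$$\|s_k\|\le\kappa_s\,\mu_k\qquad(\kappa_s>0). \tag{S}$$
The first is the one suggested in [6].

## 3 Global convergence

We draw on the following assumptions.

**A1** $f\in C^2(\mathbb R^n)$.

**A2** The sequence $\{x_k\}$ is bounded.

**A3** The sequence $\{H_k\}$ is bounded.

**A4** $\|H_k-\nabla^2f(x_k)\|\to0$ along every subsequence on which $g_k\to0$.

**A5** There is $\gamma_4\in(1,\gamma_3]$ such that $\Delta_{k+1}\ge\gamma_4\Delta_k$ whenever $\rho_k\ge\eta_2$ and $\|s_k\|\le\Delta_k$.

A1–A4 are the hypotheses of [6, Theorem 3.9] other than convergence of the iterates. Our A4 is called A5 there. We read it along subsequences, as [6] does when verifying it for Example 3.1 of that paper. Our A5 holds, for instance, for radius doubling, and is used only where stated.

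The results preceding Section 3.3 never use the fact that an available filter iteration must be taken. They therefore hold with or without either safeguard.

Under A1–A3, let $K$ be a compact convex set containing every $B(x_k,1)$. Let $L\ge1$ bound all $\beta_k$, as well as $\|g\|$ and $\|\nabla^2f\|$ on $K$. If $x_k^+\in K$, Taylor's theorem gives
$$|f(x_k^+)-m_k(x_k^+)|\le\tfrac12\max_{\xi\in[x_k,x_k^+]}\|\nabla^2f(\xi)-H_k\|\,\|s_k\|^2\le L\|s_k\|^2. \tag{3.1}$$

We denote by $\mathcal T$, $\mathcal A$ and $\mathcal R\subseteq\mathcal T$ the sets of descent iterations, filter iterations and resets. Iterations in $\mathcal S=\mathcal T\cup\mathcal A$ are *successful*. We set $d_k=f_k-f_{k+1}$, and let $F$ be the initial value of $f_{\sup}$ minus $\min_Kf$.

In a string of unsuccessful iterations, all but possibly the first have $\|s_k\|\le\Delta_k$ and hence $\rho_k<\eta_1$. Thus
$$|\mathcal S|<\infty\quad\Longrightarrow\quad\Delta_k\to0. \tag{3.2}$$

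We begin with two properties of the filter. The first is a variant of [6, Lemma 3.1].

**Lemma 3.1** *Under A1–A3, $\sum_{k\in\mathcal R}d_k\le F$.*

**Proof.** Since $f_k\le f_{\sup}$, a reset at iteration $k$ lowers $f_{\sup}$ by at least $d_k$. No other iteration changes $f_{\sup}$, which never falls below $\min_Kf$. □

The second makes the compactness argument of [6, Theorem 3.7] quantitative, and allows for the removal of entries. Its bound is invariant under scaling of the gradients, which is essential below.

**Lemma 3.2** *Let $0<a\le b$, and let $I$ be an interval of iteration indices containing no reset. Suppose that $\|g_{k+1}\|\ge a$ for all $k\in\mathcal A\cap I$. Then at most*
$$N(b/a)\stackrel{\rm def}{=}\Big(1+\frac{b}{\gamma_ga}\Big)^n$$
*indices $k\in\mathcal A\cap I$ satisfy $\|g_{k+1}\|\le b$.*

**Proof.** Let $k<\ell$ belong to $\mathcal A\cap I$. At iteration $\ell$, the filter contains a vector $w$ with $|w_j|\le|[g_{k+1}]_j|$ for all $j$, which is either $g_{k+1}$ or was added after it. In both cases $\|w\|\ge a$. By (2.3), some $j$ satisfies
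$$|[g_{\ell+1}]_j|\le|[g_{k+1}]_j|-\gamma_ga.$$
The integer vectors with components $\lfloor|[g_{k+1}]_j|/(\gamma_ga)\rfloor$, for $k\in\mathcal A\cap I$, are therefore distinct. If $\|g_{k+1}\|\le b$, these components lie between $0$ and $b/(\gamma_ga)$. □

### 3.1 Second-order critical limit points

The next two lemmas are essentially in [6]. We include proofs because we also need them for the safeguarded algorithms. Define
$$c_1=\frac{\kappa_{\rm mdc}(1-\eta_2)}{L},\qquad c_2=\min\Big[\frac{\Delta_0}{L},\gamma_1c_1\Big],\qquad c_3=\eta_1\kappa_{\rm mdc}c_2.$$

**Lemma 3.3** *Under A1–A3, $\rho_k\ge\eta_2$ whenever $\|s_k\|\le\Delta_k\le c_1\|g_k\|$. Moreover,*
$$\Delta_k\ge c_2\mu_k\ \text{ for all }k,\qquad d_k\ge c_3\|g_k\|\mu_k\ \text{ for all }k\in\mathcal T. \tag{3.3}$$

**Proof.** If $\|s_k\|\le\Delta_k\le c_1\|g_k\|$, then $\Delta_k\le\|g_k\|/L\le1$. So (2.2) and (3.1) give $|\rho_k-1|\le L\Delta_k/(\kappa_{\rm mdc}\|g_k\|)\le1-\eta_2$. The radius can thus decrease only when $\Delta_k>c_1\|g_k\|$, and the first bound in (3.3) follows by induction. The second follows from $d_k\ge\eta_1p_k$, (2.2) and $c_2\le1/L$. □

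**Lemma 3.4** *Under A1–A3, $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\epsilon>0$ for all large $k$. By Lemma 3.3, $\Delta_k$ is bounded away from zero. Hence $\mathcal S$ is infinite by (3.2), and $d_k$ is bounded away from zero on $\mathcal T$ by (2.2). Lemma 3.1 shows that $\mathcal R$ is finite. Lemma 3.2, with $a=\epsilon$ and $b=L$, then shows that $\mathcal A$ is finite. Thus $\mathcal T$ is infinite and $f_k\to-\infty$, contradicting A1 and A2. □

Near a saddle point, negative curvature takes over the role of the gradient, as in [2, Section 6.6].

**Lemma 3.5** *Assume A1–A4 and let $\epsilon\in(0,1]$. There are $\epsilon_1,\delta\in(0,\epsilon]$ and $k_0$ with the following property. If $k\ge k_0$, $\|g_k\|\le\epsilon_1$ and $\lambda_{\min}(\nabla^2f(x_k))\le-2\epsilon$, then*
$$\tau_k\le-\epsilon,\qquad p_k\ge\kappa_{\rm mdc}\,\epsilon\min[\epsilon^2,\Delta_k^2], \tag{3.4}$$
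*and $\rho_k\ge\eta_2$ if in addition $\Delta_k\le\delta$.*

**Proof.** Let $\theta=\kappa_{\rm mdc}(1-\eta_2)\epsilon$. By A4, we may choose $\epsilon_1$ and $k_0$ so that $\|H_k-\nabla^2f(x_k)\|\le\theta$ whenever $k\ge k_0$ and $\|g_k\|\le\epsilon_1$. This gives (3.4), and Step 1 then imposes $\|s_k\|\le\Delta_k$. Choose $\delta$ so that $\nabla^2f$ varies by at most $\theta$ between points of $K$ at distance at most $\delta$. For $\Delta_k\le\delta$, the error in (3.1) is at most $\theta\Delta_k^2\le(1-\eta_2)p_k$. □

We can now remove the convergence hypothesis from [6, Theorem 3.9].

**Theorem 3.6** *Under A1–A4, at least one limit point of $\{x_k\}$ is second-order critical.*

**Proof.** Suppose not. By compactness, there is $\epsilon\in(0,1]$ such that every large $k$ satisfies $\|g_k\|>\epsilon$ or $\lambda_{\min}(\nabla^2f(x_k))\le-2\epsilon$. Take $\epsilon_1$ and $\delta$ from Lemma 3.5. Every large $k$ either has $\|g_k\|>\epsilon_1$ or is covered by that lemma.

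For large $k$, the radius can therefore decrease only if $\Delta_k>\min[c_1\epsilon_1,\delta]$. So $\Delta_k$ is bounded away from zero, and so is $p_k$, by (2.2) and (3.4). It follows from (3.2) that $\mathcal S$ is infinite, and from Lemma 3.1 that $\mathcal R$ is finite.

If $k$ is large and $\|g_k\|\le\epsilon_1$, the first successful iteration $\ell\ge k$ has $x_\ell=x_k$. Then $\tau_\ell<0$ by (3.4), so $\ell\in\mathcal R$. As $\mathcal R$ is finite, we must have $\|g_k\|>\epsilon_1$ for all large $k$. This contradicts Lemma 3.4. □

With an expanding radius, no saddle point with negative curvature can be a limit point. The proof adapts the idea of [2, Theorem 6.6.8].

**Theorem 3.7** *Under A1–A5, every first-order critical limit point of $\{x_k\}$ is second-order critical.*

**Proof.** Let $x_*$ be a critical limit point with $\lambda_{\min}(\nabla^2f(x_*))\le-3\epsilon$, where $\epsilon\in(0,1]$. Choose $r>0$ so that Lemma 3.5 applies whenever $k\ge k_0$ and $x_k\in B=B(x_*,2r)$. Put $\sigma=\min[\delta,r(1-1/\gamma_4)]$.

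Successful iterations $k\ge k_0$ that start in $B$ are resets. By Lemma 3.1 and (3.4), there is $k_1\ge k_0$ such that
$$\Delta_k\le\sigma/\gamma_3\quad\text{whenever }k\ge k_1,\ k\in\mathcal S\text{ and }x_k\in B. \tag{3.5}$$
Choose $k\ge k_1$ with $\|x_k-x_*\|\le r$. By (3.2) and Lemma 3.5, this point is eventually left, so we may assume that $k\in\mathcal S$.

Suppose that iterations $k,\dots,\ell$ are successful and start in $B$. By (3.5), Lemma 3.5 and A5, each multiplies the radius by a factor in $[\gamma_4,\gamma_3]$. Hence
$$\|x_{\ell+1}-x_k\|\le\frac{\Delta_\ell}{1-1/\gamma_4}\le r\qquad\text{and}\qquad\Delta_{\ell+1}\le\delta.$$
Iteration $\ell+1$ thus also starts in $B$ and is successful. By induction $\Delta_\ell\to\infty$, contradicting (3.5). □

### 3.2 Convergence of the complete sequence

Filter iterations may increase $f$ even very close to a minimizer, so the usual capture argument does not apply. We show that each increase is relatively small, while Lemma 3.2 limits their number at each scale.

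**Theorem 3.8** *Assume A1–A4, and suppose that a limit point $x_*$ of $\{x_k\}$ is a nondegenerate minimizer. Then $x_k\to x_*$. Moreover, there is $C>0$ such that, for all large $k$ and all $\ell\ge k$,*
$$\|s_k\|\le C\|g_k\|\qquad\text{and}\qquad\|g_\ell\|\le C\|g_k\|. \tag{3.6}$$

**Proof.** Let $e(x)=f(x)-f(x_*)$ and $e_k=e(x_k)$. There are a ball $B$ centred at $x_*$ and constants $\lambda>0$ and $0<a\le b$ such that, on $B$,
$$\nabla^2f(x)\succeq2\lambda I,\qquad e(x)\ge\lambda\|x-x_*\|^2,\qquad a\sqrt{e(x)}\le\|g(x)\|\le b\sqrt{e(x)}. \tag{3.7}$$
Let $N=N(2b/a)$, and choose $\theta>0$ with $(1+\theta)^{N+1}\le2$.

Consider $k\ge k_0$ with $x_k\in B(x_*,r)\subseteq B$. If $r$ is small and $k_0$ is large, A4 gives $H_k\succeq\lambda I$, so iteration $k$ is not a reset. Since $p_k>0$, we also have $e_k>0$ and
$$\|s_k\|\le2\|g_k\|/\lambda\le2b\sqrt{e_k}/\lambda. \tag{3.8}$$
By A4 and the continuity of $\nabla^2f$, decreasing $r$ and increasing $k_0$ makes the maximum in (3.1) as small as we wish. Since $m_k(x_k^+)<f_k$, we can therefore ensure that
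$$x_k^+\in B\qquad\text{and}\qquad e(x_k^+)\le(1+\theta)e_k. \tag{3.9}$$

Now let $k\ge k_0$ satisfy $x_k\in B$ and $2e_k\le\lambda r^2$. We claim that
$$x_\ell\in B\quad\text{and}\quad e_\ell\le2e_k\qquad\text{for all }\ell\ge k. \tag{3.10}$$
Otherwise, let $q$ be the first index at which this fails. The points $x_k,\dots,x_{q-1}$ lie in $B(x_*,r)$ by (3.7). Hence $x_q\in B$ by (3.9), and so $e_q>2e_k$.

Let $i$ be the last index in $[k,q)$ with $e_i\le e_k$. For $i<j<q$, (3.7) gives
$$a\sqrt{e_k}\le\|g_j\|\le2b\sqrt{e_k}.$$
By Lemma 3.2, at most $N$ of the iterations $i,\dots,q-2$ are filter iterations. Only filter iterations increase $e$, so (3.9) yields
$$e_q\le(1+\theta)^{N+1}e_i\le2e_k.$$
This contradiction proves (3.10).

Since $x_*$ is a limit point, (3.10) applies with arbitrarily small $e_k$, and $x_k\to x_*$. It then applies to all large $k$, and (3.6) follows from (3.7), (3.8) and (3.10). □

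Theorems 3.6 and 3.8 combine into our main convergence result.

**Theorem 3.9** *Under A1–A4, either $\{x_k\}$ converges to a nondegenerate minimizer, or one of its limit points is a degenerate second-order critical point.*

The second alternative is exceptional. By Sard's theorem [10], the critical values of the $C^1$ map $g:\mathbb R^n\to\mathbb R^n$ have measure zero. For almost every $c\in\mathbb R^n$, all critical points of $f(x)-c^Tx$ thus have nonsingular Hessians. Every run on such a function that satisfies A2–A4 converges to a strict local minimizer.

### 3.3 Degenerate critical points

We next show that Theorem 3.9 is sharp for each individual objective. Suppose that $f$ is *coercive*, that is, $f(x)\to\infty$ as $\|x\|\to\infty$. Then A2 holds automatically. Call a run *admissible* if it satisfies A3 and A4, whatever its initial data $x_0$, $\Delta_0$ and $f_{\sup}$.

**Theorem 3.10** *Let $n\ge2$ and let $f\in C^2(\mathbb R^n)$ be coercive. Fix the constants of Algorithm 2.1, with $\kappa_{\rm mdc}\le\frac12$, and any radius update satisfying (2.4) and A5. The following are equivalent.*

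*(a) $f$ has no degenerate second-order critical point.*

*(b) Every admissible run converges to a nondegenerate minimizer.*

*(c) Every admissible run converges.*

*(d) All limit points of every admissible run are first-order critical.*

*If $f\in C^3(\mathbb R^n)$, the same equivalence holds for the algorithm with safeguard (G), for every $\kappa_g>1$.*

**Proof.** Theorem 3.9 and Lemma 3.4 give (a)⇒(b)⇒(c)⇒(d), with or without (G). Given a degenerate second-order critical point $x_*$, we construct an admissible run that violates (d). We omit iteration indices, and write $\hat g=g/\|g\|$.

*Preparation.* If $x_*$ is interior to the set of critical points, replace it by a boundary point of that interior. Such a point exists because $f$ is not constant, and the gradient and Hessian vanish there by continuity. We may thus assume that $x_*$ is a limit of non-critical points.

Let $H_*=\nabla^2f(x_*)$ and let $v$ be a unit vector with $H_*v=0$. After replacing $v$ by $-v$ if necessary, $x_*$ lies in the closure of
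$$Z=\{z: g(z)\ne0,\ g(z)^Tv\le0\}.$$
Put $\phi(t)=f(x_*+tv)-f(x_*)$. We distinguish two cases.

In **Case I**, there are nonzero $\sigma$ of arbitrarily small modulus such that
$$\phi(\sigma)>-\tfrac14\eta_1|\sigma|^3. \tag{3.11}$$
This is always so if $f\in C^3$, because then $\phi(\sigma)+\phi(-\sigma)=o(|\sigma|^3)$. Coercivity and the mean value theorem provide $t>0$ with $\phi(t)>0$ and $\phi'(t)>0$.

In **Case II**, (3.11) fails for all small $\sigma\ne0$, so $\phi$ is negative just to the right of $0$. Coercivity and the mean value theorem now provide $t>0$ with $\phi(t)<0$ and $\phi'(t)>0$.

In either case let $y=x_*+tv$, so that $g(y)^T(y-x_*)>0$. By continuity, there are $r\in(0,t/6]$ and $\bar p>0$ such that, for all $x\in U=B(y,2r)$ and $z\in V=B(x_*,r)$,
$$g(x)^T(x-z)\ge\bar p\qquad\text{and}\qquad{\rm sign}(\phi(t))\,[f(x)-f(z)]\ge\bar p. \tag{3.12}$$
Such points satisfy $t/2\le\|x-z\|\le2t$. In particular, $\|g\|\ge\bar p/(2t)$ on $U$. Let $G=\max_U\|g\|$. We use three moves, all with convex models.

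*Move 1: enlarging the radius.* Fix $h>\max_U\|\nabla^2f\|$ so large that
$$\sum_{j\ge0}\min\big[2t\gamma_1^{-1}\gamma_4^{-j},\,G/h\big]\le r. \tag{3.13}$$
Starting in $B(y,r)$, and as long as $\Delta<2t/\gamma_1$, take $H=hI$ and $s=-\min[\Delta,\|g\|/h]\,\hat g$. Then $p\ge\frac12\|g\|\|s\|$, so (2.2) holds.

A step that stays in $U$ has $\rho\ge1$, by the choice of $h$, and multiplies the radius by at least $\gamma_4$. By induction, the total length of the steps is bounded by the sum in (3.13), so they all stay in $U$. After finitely many descent iterations, the iterate is in $U$ and $\Delta\ge2t/\gamma_1$.

*Move 2: from $x\in U$ to any $z\in V$.* Take $s=z-x$, $u=s/\|s\|$ and
$$H=\xi uu^T+\frac{G^2}{\bar p}(I-uu^T),\qquad\xi=\frac{2[g(x)^T(x-z)-\bar p]}{\|s\|^2}\in[0,4G/t].$$
Then $p=\bar p$. Since $n\ge2$, we have $\beta\ge G^2/\bar p$, so (2.2) holds. By (3.12), $\rho\ge1$ in Case I and $\rho\le-1$ in Case II.

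*Move 3: leaving $x_*$.* Given $t'>0$ and a non-critical point $z$, take
$$s=t'v-\big(t'\max[0,\hat g(z)^Tv]+\|g(z)\|\big)\hat g(z),\qquad H=PH_*P,$$
where $P$ is the orthogonal projector onto $s^\perp$. Then $H\succeq0$ and $p=-g(z)^Ts\ge\|g(z)\|^2$, so (2.2) holds. If $z\to x_*$ and $\max[0,\hat g(z)^Tv]\to0$, then
$$s\to t'v,\qquad p\to0,\qquad H\to H_*. \tag{3.14}$$

*The run.* Start at $x_0=y$ with $f_{\sup}>\max[f(y),\max_Vf]$. The run consists of finite cycles $i=1,2,\dots$, each beginning and ending in $B(y,r)$. It therefore has a non-critical limit point.

Each cycle visits a point $z\in Z\cap V$, chosen close enough to $x_*$ to meet the finitely many requirements below. We also require that the iterates of cycle $i$ outside $U$ lie within $1/i$ of $x_*$, and that their model Hessians lie within $1/i$ of $H_*$. On $U$, the model Hessians will be bounded and the gradient is bounded away from zero. Hence A3 and A4 will hold. No iterate will be critical.

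*A cycle in Case II.* Perform Move 1, and then Move 2 towards $z$. The filter has finitely many entries, all nonzero. As $\gamma_g<1/\sqrt n$, each entry $w$ has a component with $|w_j|>\gamma_g\|w\|$. So $z$ is acceptable if it is close to $x_*$. No reset ever occurs in this case, so $f(z)\le f_{\sup}$. Move 2 is thus a filter iteration, after which $\Delta\ge2t$.

Now perform Move 3 with $t'=t$. By (3.12) and (3.14), for $z$ close to $x_*$ it is a descent iteration ending in $B(y,r)$.

*A cycle in Case I.* We maintain the property that each cycle begins with $\mathcal F=\emptyset$ and $f_{\sup}>f(y)$. First perform Move 1.

Since $\phi'(t)>0$, there are $t'>t$ and $\delta\in(0,t)$ such that
$$W=B(x_*+t'v,2\delta)\subseteq B(y,r)\qquad\text{and}\qquad f(y)<f<f_{\sup}\ \text{ on }W.$$
Decrease $\delta$ so that, at every point of $B(y,r)$ and for every $\Delta\le\delta$, the choice
$$H=-I,\qquad s=-\Delta\hat g \tag{3.15}$$
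gives $\rho\ge\eta_1$. This is possible because $p=\|g\|\Delta+\frac12\Delta^2$, which satisfies (2.2), while the model error is $O(\Delta^2)$. Next fix $\sigma$ satisfying (3.11) with $0<|\sigma|\le\min[\delta/\gamma_3,1/i]$. Only then choose $z$, and continue as follows.

1. Go to $z$ by Move 2. This is a descent iteration, after which $\Delta\ge2t$.

2. As long as $\Delta>\delta/\gamma_3$, take $H=H_*-\frac12|\sigma|vv^T$ and $s=\sigma v$. Here $\tau=-\frac12|\sigma|$. As $z\to x_*$, we have $p\to\frac14|\sigma|^3$ and $\rho\to-4\phi(\sigma)/|\sigma|^3<\eta_1$. For $z$ close to $x_*$, (2.2) thus holds whatever the radius, and these iterations are unsuccessful because $\tau<0$. After finitely many of them, $\gamma_1\delta/\gamma_3<\Delta\le\delta/\gamma_3$.

3. Take $H=H_*$ and $s=-g(z)/\beta_*$, where $\beta_*=1+\|H_*\|$. Then $p\ge\|g(z)\|^2/(2\beta_*)$, so (2.2) holds, and the model error is $o(\|g(z)\|^2)$. For $z$ close to $x_*$ this is a descent iteration, after which $\Delta\le\delta$. The new point $z'$ satisfies
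$$g(z')=(I-H_*/\beta_*)g(z)+o(\|g(z)\|).$$
The symmetric matrix $I-H_*/\beta_*$ fixes $v$ and has its eigenvalues in $[1/\beta_*,1]$. Hence, as $z\to x_*$ in $Z$,
$$0<\|g(z')\|\le(1+o(1))\|g(z)\|\qquad\text{and}\qquad\max[0,\hat g(z')^Tv]\to0. \tag{3.16}$$

4. Perform Move 3 from $z'$. The step may leave the trust region, because the model is convex and the previous iteration was successful. By (3.14), for $z$ close to $x_*$ we have $\|s\|>\delta\ge\Delta$, and the trial point lies within $\delta$ of $x_*+t'v$. The filter is still empty, so this is a filter iteration, and the radius is unchanged.

5. Take the step (3.15). This is a reset ending in $W$, so again $\mathcal F=\emptyset$ and $f_{\sup}>f(y)$.

The only filter iteration of this cycle is the one in item 4. Choose $z$ so that $\|g(z)\|$ is smaller than all earlier gradient norms. At that iteration we then have $\mu=\min[\|g(z)\|,\|g(z')\|]$, and (3.16) shows that (G) holds for $z$ close to $x_*$. The run of Case I is thus also a run of the algorithm with safeguard (G). Since every $C^3$ objective falls under Case I, the last assertion follows. □

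## 4 Safeguards

### 4.1 Limiting the gradient ratio

Theorem 3.10 answers the question of [6] about (G) in the negative. Like the example in [6], its proof exploits the freedom in the choice of models and steps. The safeguard can also fail without that freedom.

**Example 4.1** Let $n=1$ and $\kappa_{\rm mdc}\le\frac12$. For $i\ge0$, set
$$t_i=2^{-i-4},\qquad a_i=t_i,\qquad y_i=3+3t_i,\qquad b_i=2+2t_i,\qquad\epsilon_i=(1-\gamma_g)^{i^2}.$$
Let $\psi\in C^\infty$ equal $200$ on $[-\frac14,\frac14]$, $0$ on $[\frac74,\frac94]$, and $x^4$ for $|x|\ge\frac{11}4$. Let $\chi\in C^\infty$ equal $1$ near $0$ and have its support in $(-\frac14,\frac14)$. The convex quadratic
$$q_{u,w}(x)=\frac{(x-w)^2-(u-w)^2}{2|u-w|}$$
vanishes at $u$, has slope $\pm1$ there, and is minimized at $w$. Define
$$f(x)=\psi(x)+\sum_{i\ge0}\Big[\epsilon_{2i}\,\chi\Big(\frac{x-a_i}{t_i}\Big)q_{a_i,y_i}(x)+\epsilon_{2i+1}\,\chi\Big(\frac{x-b_i}{t_i}\Big)q_{b_i,a_{i+1}}(x)\Big].$$
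The cut-off functions have disjoint supports, and $\epsilon_{2i}$ decays faster than every power of $t_i$. So $f$ is $C^\infty$ and coercive. Its second derivative is positive at $a_i$, $y_i$ and $b_i$, and exact Newton steps, which satisfy (2.2), give
$$a_i\mapsto y_i\mapsto b_i\mapsto a_{i+1}.$$
Moreover $f(a_i)=200$, $f(y_i)<104$, $f(b_i)=0$, $|f'(a_i)|=\epsilon_{2i}$ and $|f'(b_i)|=\epsilon_{2i+1}$.

Start from $x_0=a_0$ with $\Delta_0=4$ and $f_{\sup}\ge200$. Double the radius when $\rho_k\ge\eta_2$, and halve it when $\rho_k<\eta_1$. All three steps are shorter than $4$. From $a_i$, the predicted decrease is below $2$ and the actual decrease exceeds $96$. From $y_i$, we have $\rho_k=\frac32$. Both are descent iterations that double the radius. The step from $b_i$ increases $f$ and halves the radius, and it is a filter iteration because $\epsilon_{2i+2}\le(1-\gamma_g)\epsilon_{2i}$. The radius thus never falls below $4$, and the pattern repeats.

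Every filter iteration starts with $\|g_k\|=\mu_k$ and ends with a still smaller gradient. Yet $3$ is a limit point, and $f'(3)=108$. Safeguard (G) therefore fails with exact Hessians and exact model minimization, and would still fail if it were also applied to the trial gradient.

### 4.2 Limiting the step

Safeguard (S) behaves quite differently. It requires no nondegeneracy, and it recovers the order of complexity known for monotone trust-region methods [7].

**Theorem 4.2** *Assume A1–A3, and suppose that (S) holds at every filter iteration. Then $\{f_k\}$ converges and*
$$\lim_{k\to\infty}\|g_k\|=0.$$
*For $\epsilon\in(0,1]$, an iterate with $\|g_k\|\le\epsilon$ is found within $C\epsilon^{-2}$ iterations, where $C$ depends only on $n$, $L$, $F$, $\Delta_0$ and the algorithmic constants. If A4 and A5 also hold, every limit point is second-order critical.*

**Proof.** For $k\in\mathcal A$ we have $\mu_k>0$, because $s_k\ne0$. Since the model decreases, (3.1) and (S) give
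$$-d_k\le L\kappa_s^2\mu_k^2\qquad(k\in\mathcal A). \tag{4.1}$$
Let $M=\max[1,\,L\kappa_s/\gamma_g,\,2L\kappa_s^2/c_3]$, and split $\mathcal A$ into
$$\mathcal A_1=\{k\in\mathcal A:\|g_{k+1}\|>M\mu_k\}\qquad\text{and}\qquad\mathcal A_0=\mathcal A\setminus\mathcal A_1.$$

*Iterations in $\mathcal A_1$.* Let $k\in\mathcal A_1$, and let $k'$ be the next successful iteration. It exists by (3.2) and Lemma 3.3, since $g_{k+1}\ne0$. We have $x_{k'}=x_{k+1}$ and $\mu_{k'}=\mu_k$, and $g_{k+1}$ is in the filter at iteration $k'$. If $k'$ were a filter iteration, then
$$\|g_{k'+1}-g_{k+1}\|\le L\kappa_s\mu_k<\gamma_g\|g_{k+1}\|,$$
contradicting (2.3). So $k'\in\mathcal T$, and (3.3) gives
$$d_{k'}\ge c_3\|g_{k+1}\|\mu_k\ge2L\kappa_s^2\mu_k^2. \tag{4.2}$$
The map $k\mapsto k'$ is injective.

*Iterations in $\mathcal A_0$.* Consider a maximal interval of indices without resets that contains a filter iteration, and let $j$ be its first index. For $i\ge0$, put $a=2^{-i-1}\mu_j$. The indices of this interval with $a<\mu_k\le2a$ form an interval $I$, which is finite by Lemma 3.4. All $k\in I$ except possibly the last have $\|g_{k+1}\|>a$, and all $k\in\mathcal A_0\cap I$ have $\|g_{k+1}\|\le2Ma$. Lemma 3.2 gives $|\mathcal A_0\cap I|\le N(2M)+1$.

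Summing over $i$, this maximal interval contributes at most $\frac43(N(2M)+1)\mu_j^2$ to $\sum_{k\in\mathcal A_0}\mu_k^2$. Either $j=0$, or $j-1\in\mathcal R$ and then $\mu_j^2\le d_{j-1}/c_3$ by (3.3). Lemma 3.1 therefore yields
$$\sum_{k\in\mathcal A_0}\mu_k^2\le C_0\stackrel{\rm def}{=}\tfrac43\big(N(2M)+1\big)\Big(L^2+\frac F{c_3}\Big). \tag{4.3}$$

*Summability.* Let $q\in\mathcal T$. Every $k\in\mathcal A_1$ with $k<q$ has $k'\le q$, so (4.1)–(4.3) give
$$\sum_{k\in\mathcal T,\,k\le q}d_k=f_0-f_{q+1}-\sum_{k\in\mathcal A,\,k<q}d_k\le F+L\kappa_s^2C_0+\frac12\sum_{k\in\mathcal T,\,k\le q}d_k.$$
Using also (3.3) and $\mu_{k'}=\mu_k$, we obtain
$$\sum_{k\in\mathcal T}d_k\le C_1\stackrel{\rm def}{=}2(F+L\kappa_s^2C_0),\qquad\sum_{k\in\mathcal S}\mu_k^2\le C_2\stackrel{\rm def}{=}C_0+\frac{2C_1}{c_3}. \tag{4.4}$$
By (4.1), the increases of $f_k$ are summable. As $\{f_k\}$ is bounded below, it converges.

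*Complexity.* Suppose that $\mu_k>\epsilon$. By (4.4), the number $n_s$ of successful iterations before $k$ is at most $C_2\epsilon^{-2}$. An unsuccessful iteration $j$ with $\|s_j\|>\Delta_j$ is either the first iteration or follows a successful one, so there are at most $n_s+1$ of these. The number $n_u$ of other unsuccessful iterations satisfies
$$c_2\epsilon\le\Delta_k\le\Delta_0\gamma_3^{n_s}\gamma_2^{n_u}.$$
Hence $k\le2n_s+1+n_u=O(\epsilon^{-2})$, with a constant of the stated form.

*Convergence of the gradients.* Fix $\epsilon>0$, and consider large $k\in\mathcal S$ with $\|g_k\|\ge\epsilon$.

If $k\in\mathcal T$, then $d_k\ge\eta_1\kappa_{\rm mdc}\epsilon\min[\epsilon/L,\Delta_k]$. For large $k$, (4.4) forces the minimum to equal $\Delta_k$, so $\|s_k\|\le d_k/(\eta_1\kappa_{\rm mdc}\epsilon)$.

If $k\in\mathcal A$, then $\|g_{k+1}\|\ge\epsilon-L\kappa_s\mu_k\ge\epsilon/2>M\mu_k$, because $\mu_k\to0$. Thus $k\in\mathcal A_1$, and (S) and (4.2) give $\|s_k\|\le2\kappa_sd_{k'}/(c_3\epsilon)$.

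In view of (4.4), we conclude that
$$\sum_{k\in\mathcal S,\ \|g_k\|\ge\epsilon}\|s_k\|<\infty. \tag{4.5}$$
We finish with the classical argument of [2, Section 6.4]. Suppose that $\|g_j\|\ge2\epsilon$ for infinitely many $j$. For each such $j$, Lemma 3.4 provides a first $q>j$ with $\|g_q\|<\epsilon$. Then
$$\epsilon\le\|g_j-g_q\|\le L\sum_{k\in\mathcal S,\ j\le k<q}\|s_k\|,$$
and the right-hand side tends to zero as $j\to\infty$ by (4.5). This contradiction proves that $g_k\to0$. The last assertion now follows from Theorem 3.7. □

Theorem 4.2 also identifies a setting in which the suggestion of [6] does work. Suppose that $H_k\succeq\lambda I$ at all filter iterations, for a fixed $\lambda>0$. Then $\|s_k\|\le2\|g_k\|/\lambda$ at those iterations, so (G) implies (S) with $\kappa_s=2\kappa_g/\lambda$.

Finally, the question in [6] asks for a remedy that preserves the behaviour of the method. In the generic case, (S) does so in the following sense.

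**Corollary 4.3** *Consider a run of Algorithm 2.1 without safeguard that satisfies A1–A4, has no critical iterate, and has a nondegenerate minimizer as a limit point. For all sufficiently large $\kappa_s$, depending on the run, it is also a run of the algorithm with safeguard (S).*

**Proof.** By Theorem 3.8, $g_k\to0$. Since no $g_j$ vanishes, any index $j\le k$ attaining $\mu_k$ tends to infinity with $k$. So (3.6) gives $\|s_k\|\le C^2\mu_k$ for all large $k$, and $\sup_k\|s_k\|/\mu_k$ is finite. □

## 5 Conclusion

Under A1–A4, the algorithm of [6] always has a second-order critical limit point, and its iterates converge to that point if it is nondegenerate. In the setting of Theorem 3.10, a single degenerate second-order critical point makes non-critical limit points possible, and for $C^3$ objectives the gradient-ratio safeguard does not prevent them. Bounding filter steps by a multiple of the smallest gradient norm does prevent them.

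Some questions remain. Theorem 3.10 concerns all admissible models and steps, and we have not characterized the objectives for which the exact-Hessian variant converges. The constant in our complexity bound grows exponentially with $n$ through Lemma 3.2, and we do not know whether this is necessary. The practical choice of $\kappa_s$ calls for numerical experiments, which we have not carried out.
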